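# Sharp error bounds and a coverage expansion for smooth simultaneous confidence bands without density assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a kernel estimator of a cumulative distribution function (cdf) with a continuous, symmetric, compactly supported density as kernel, the expected uniform distance to the empirical cdf is determined up to constants for every distribution, sample size and bandwidth. The distance is $o_p(n^{-1/2})$ exactly when the bias is uniformly $o(n^{-1/2})$ and the largest mass of a smoothing window vanishes. Under these two conditions, the coverage probability of the smooth Kolmogorov band is expanded beyond its limit for every continuous cdf. A logarithm-free finite-sample bound is also given. With a bandwidth proportional to $1/n$, smoothing raises coverage by an identified multiple of $n^{-1/2}$ for every Lipschitz cdf, but lowers it by order $n^{1/2-\delta}$ for Cantor distributions of Hölder exponent $\delta\in(1/2,1)$.

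**Keywords:** bandwidth; confidence band; coverage error; kernel; Kolmogorov distribution; conditioned random walk

**AMS Subject Classifications:** 62G15; 62G30; 60F05

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a cdf $F$, with empirical cdf $F_n$. Given a kernel $K$ and a bandwidth $h=h_n>0$, the estimator studied by Yamato (1973) is
$$\hat F(x)=\int F_n(x-hv)K(v)\,dv.$$
Write $\|\cdot\|$ for the supremum norm and put
$$L_n(\lambda)=P\{\sqrt n\|F_n-F\|\le\lambda\},\qquad \hat L_n(\lambda)=P\{\sqrt n\|\hat F-F\|\le\lambda\}.$$
These are the coverage probabilities of the bands $F_n\pm\lambda/\sqrt n$ and $\hat F\pm\lambda/\sqrt n$. For continuous $F$, $L_n$ does not depend on $F$ and differs by $O(n^{-1/2})$ from the Kolmogorov distribution $L(\lambda)=1-2\sum_{j\ge1}(-1)^{j-1}\exp(-2j^2\lambda^2)$; see Pelz and Good (1976).

Let $C^{(\nu,\delta)}$ be the class of functions whose $\nu$th derivative is Hölder of order $\delta\in(0,1]$. Wang, Cheng and Yang (2013) proved that
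$$\|\hat F-F_n\|=o_p(n^{-1/2})\tag{1}$$
if $F\in C^{(\nu,\delta)}$, $\nu\in\{0,1\}$, and $\sqrt n h^{\nu+\delta}\to0$. They deduced that $\hat L_n\to L$, and left open how coverage depends on the bandwidth.

Related first-order theory is due to Fernholz (1991), Yukich (1992) and van der Vaart (1994), whose work shows that the bias is the essential obstacle to (1). Mason and Swanepoel (2013) gave limit laws uniform in the bandwidth, and Beutner and Zähle (2023) treated dependent data. Hjort and Walker (2001) showed that (1) fails at the bandwidths that are optimal for density estimation. The closest quantitative result is the exponential inequality of Giné and Nickl (2009). For bounded densities and $h\ge n^{-1}\log n$, it bounds $\|\hat F-F_n\|$ by a bias term plus a multiple of $\{h\log(1/h)/n\}^{1/2}$. As far as we know, neither a two-sided bound for every $F$ nor an expansion of $\hat L_n$ has been published.

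This paper supplies both. We first replace (1) by matching upper and lower bounds. We then bound and expand $\hat L_n-L_n$ for continuous $F$, with no density and no lower bound on $h$. The expansion cannot be read off from $\|\hat F-F_n\|$, because coverage is decided near the single point where $|F_n-F|$ is largest.

Two ideas are borrowed. The cyclic shift of a bridge to its extremum is due to Vervaat (1979). The local analysis of a maximum follows the continuity corrections for discretely observed Brownian motion of Siegmund (1979), Asmussen, Glynn and Pitman (1995) and Broadie, Glasserman and Kou (1997). We work with the empirical process itself, since the error of a Gaussian coupling would exceed the effect under study when $h$ is of order $1/n$.

Section 2 states the results, Section 3 treats data-driven bandwidths and critical values, and Section 4 gives examples. Proofs are in the appendix.

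## 2. Main results

Let $b_h=E\hat F-F$ and
$$\beta_n=\sqrt n\|b_h\|,\qquad \omega_n=\sup_x\{F(x+h)-F(x-h)\},$$
$$\rho_n=\int\{F(x+h)-F(x-h)\}^{1/2}dF(x),\qquad r_n=\beta_n+\rho_n+n^{-1/2}.$$
The assumptions are as follows.

(A1) *$K$ is a continuous symmetric probability density supported on $[-1,1]$.*

(A2) *$F$ is continuous.*

(A3) *$\beta_n\to0$ and $\omega_n\to0$.*

The hypotheses of Wang et al. (2013) imply all three. In Theorems 2.1–2.3, $F$ may depend on $n$.

Let $n_{(1)}\ge n_{(2)}\ge\cdots$ be the ordered numbers of observations in the cells $(jh,(j+1)h]$, $j\in\mathbb Z$, and put
$$Q_n=\max_{k\ge1}\min\Big\{n_{(k)},\sqrt{n_{(k)}\log(k+1)}\Big\}.$$

**Theorem 2.1.** *Under (A1), there are constants $c,C>0$, depending only on $K$, such that for every cdf $F$, every $n$ and every $h>0$,*
$$c\big(\|b_h\|+n^{-1}EQ_n\big)\le E\|\hat F-F_n\|\le C\big(\|b_h\|+n^{-1}EQ_n\big).$$
*Moreover, (1) holds if and only if (A3) holds.*

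**Theorem 2.2.** *Under (A1) and (A2), for all $n$, all $h>0$ and all $\lambda\ge\lambda_0>0$,*
$$-C(\beta_n+n^{-1})\le\hat L_n(\lambda)-L_n(\lambda)\le Cr_n,$$
*where $C$ depends only on $\lambda_0$.*

Thus the coverage error is $O(\sqrt nh^\delta+n^{-1/2})$ on $C^{(0,\delta)}$ and $O(\sqrt nh^{1+\delta}+\sqrt h+n^{-1/2})$ on $C^{(1,\delta)}$.

The expansion involves a weight and a process. The weight is
$$p_\lambda(t)=4\sqrt{2\pi}\,g_\lambda(t)g_\lambda(1-t),\qquad g_\lambda(t)=\frac{\lambda}{\sqrt{2\pi t^3}}\sum_{k\ge0}(-1)^k(2k+1)\exp\Big\{-\frac{(2k+1)^2\lambda^2}{2t}\Big\}.$$
Here $g_\lambda>0$ is the density of the exit time of Brownian motion from $(-\lambda,\lambda)$ through the upper end. Its Laplace transform is $1/\{2\cosh(\lambda\sqrt{2s})\}$. Squaring and inverting term by term gives $\int_0^1p_\lambda(t)\,dt=L'(\lambda)$.

For the process, take independent unit-rate Poisson processes $N,N'$, and set $\xi(s)=s-N(s)$ for $s\ge0$ and $\xi(-s)=1+N'(s-)-s$ for $s>0$. Condition both halves to stay positive, in the sense made precise in (8). Define
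$$\Gamma_t^\pm=\inf_x\Big[\int\xi\big(\pm n\{F(x-hv)-t\}\big)K(v)\,dv\mp nb_h(x)\Big],\qquad 0<t<1.\tag{2}$$
Let $\lfloor z\rfloor$ and $\langle z\rangle$ be the integer and fractional parts of $z$.

**Theorem 2.3.** *Under (A1)–(A3), if $\lambda_n\to\lambda\in(0,\infty)$, then*
$$\hat L_n(\lambda_n)=L_n(\lambda_n)+\frac1{2\sqrt n}\sum_\pm\int_0^1p_\lambda(t)\,E\big\lfloor\Gamma_t^\pm+\langle\lambda_n\sqrt n\pm nt\rangle\big\rfloor\,dt+o(r_n).\tag{3}$$

The variable $\Gamma_t^\pm$ describes what smoothing removes from a maximum or minimum of $n(F_n-F)$ located at quantile level $t$. Averaging makes it larger, while an oscillating bias can make it negative. Replacing the expectation in (3) by $E\Gamma_t^\pm$ costs only $O(n^{-1/2})$. If the terms in (3) cancel, the theorem gives only the bound $o(r_n)$.

We now evaluate (3) in two opposite situations. Let $R$ be a two-sided three-dimensional Bessel process with $R(0)=0$, and put
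$$\psi(c)=E\inf_u\int\xi\{c(u-v)\}K(v)\,dv,\qquad \kappa=E\inf_u\int R(u-v)K(v)\,dv.$$
Then $\psi(c)>0$ for $c>0$, $0<\kappa<\infty$, and $\psi(c)\sim\kappa\sqrt c$ as $c\to\infty$. Consider the following conditions on a fixed $F$ with density $f$.

(B1) *$F$ is Lipschitz and $nh=O(1)$.*

(B2) *$F\in C^{(1,\delta)}$ and $nh^{1+2\delta}\to0$.*

(B3) *$F\in C^{(1,1)}$ and $nh^3=O(1)$.*

**Corollary 2.4.** *Under (A1) and any one of (B1)–(B3), if $\lambda_n\to\lambda\in(0,\infty)$, then*
$$\hat L_n(\lambda_n)=L_n(\lambda_n)+n^{-1/2}\int\psi\{nhf(x)\}\,p_\lambda\{F(x)\}\,dF(x)+o(\sqrt h+n^{-1/2}).\tag{4}$$
*If $nh\to\infty$, the middle term is asymptotic to $A_\lambda\sqrt h$, where $A_\lambda=\kappa\int f^{3/2}p_\lambda(F)\,dx$.*

Suppose $\lambda_n$ is the exact Kolmogorov–Smirnov critical value. Within (B1)–(B3), the coverage error is then $O(n^{-1/2})$ if and only if $nh=O(1)$, and it is $o(n^{-1/2})$ if and only if $nh\to0$.

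**Corollary 2.5.** *Let $0<\delta<1$, and let $F\in C^{(0,\delta)}$ be the cdf of the symmetric Cantor measure with contraction ratio $2^{-1/\delta}$. Assume (A1), $\sqrt nh^\delta\to0$, $nh^\delta\to\infty$ and $\lambda_n\to\lambda\in(0,\infty)$. Then $\beta_n\asymp\sqrt nh^\delta$ and*
$$\hat L_n(\lambda_n)=L_n(\lambda_n)-L'(\lambda)\beta_n\{1+o(1)\}.$$

So the term $\rho_n$ in the upper bound of Theorem 2.2 and the term $\beta_n$ in the lower bound are both attained.

## 3. Implementation

In practice the bandwidth depends on the data, and one may wish to trade excess coverage for a narrower band. Let $\hat f$ be the kernel density estimator with kernel $K$ and bandwidth $n^{-1/5}$. With $\lambda=L^{-1}(1-\alpha)$, put
$$\hat A=\kappa\int\hat f^{3/2}p_\lambda(F_n)\,dx,\qquad \hat\lambda=\lambda-\hat A\sqrt h/L'(\lambda).$$
The constant $\kappa$ depends only on $K$ and can be simulated once.

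**Proposition 3.1.** *Assume the conditions of Corollary 2.4.*

*(i) Let $K$ be Lipschitz, and let $\hat h$ satisfy $P(|\hat h/h-1|>\epsilon_n)=o(n^{-1/2})$ for some $\epsilon_n=o(1/\log n)$. Then (4) also holds when $\hat F$ is computed with $\hat h$.*

*(ii) If $nh\to\infty$, the band $\hat F\pm\hat\lambda/\sqrt n$ has coverage $1-\alpha+o(\sqrt h)$.*

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, part (i) covers the rule $\hat h=\mathrm{IQR}/n$ of Wang et al. (2013), where IQR is the sample interquartile range, whenever $f$ is positive and continuous at the quartiles.

## 4. Examples

The normal, Cauchy and exponential distributions are Lipschitz. With $h$ proportional to $1/n$, smoothing therefore raises their coverage by order $n^{-1/2}$. The first two also satisfy (B3) with $h$ proportional to $n^{-1/3}$, and the excess is then of order $n^{-1/6}$.

This agrees qualitatively with Table 3 of Wang et al. (2013). For normal data, $n=1000$ and nominal level $0.80$, they report $0.816$ for the empirical band, and $0.820$ and $0.944$ for data-driven bandwidths of these two orders. For the exponential distribution and $h\asymp n^{-1/3}$, one has $\beta_n\to\infty$, so (1) fails.

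The smooth band is not always conservative. For the Cantor distribution with $1/2<\delta<1$ and $h=1/n$, all hypotheses of Wang et al. (2013) hold. Yet Corollary 2.5 shows undercoverage of exact order $n^{1/2-\delta}$.

## Appendix

Constants may change from line to line. We write $x\ll y$ for $x=o(y)$, $B=n\|b_h\|$, and $\phi_m^*=\sup_{|s|\le m}\phi(s)$ for a path $\phi$.

### A.1. Proof of Theorem 2.1

Write $W(x)=\hat F(x)-F_n(x)=n^{-1}\sum_iH_x(X_i)$, where
$$H_x(y)=\int\big[I\{y\le x-hv\}-I\{y\le x\}\big]K(v)\,dv.$$
Let $\varepsilon_i$ be independent random signs and $W^\varepsilon(x)=\sum_i\varepsilon_iH_x(X_i)$. Since $EW=b_h$, the symmetrisation inequalities (Ledoux and Talagrand 1991, Lemma 6.3) give
$$E\|W-b_h\|\le2n^{-1}E\|W^\varepsilon\|,\qquad n^{-1}E\|W^\varepsilon\|\le2E\|W-b_h\|+\|b_h\|.$$
Also $\|b_h\|\le E\|W\|$. Hence $E\|W\|\asymp\|b_h\|+n^{-1}E\|W^\varepsilon\|$. It suffices to show that $E_\varepsilon\|W^\varepsilon\|\asymp Q_n$ given the sample.

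*Upper bound.* Let $W_k$ be the largest absolute partial sum of the signs in the $k$th most populated cell, taken from left to right. Each $H_x$ is a mixture of signed indicators of intervals of length at most $h$, so $\|W^\varepsilon\|\le4\max_kW_k$. If $n_{(k)}\le Q_n$, then $W_k\le Q_n$. Otherwise $Q_n^2\ge n_{(k)}\log(k+1)$, and Hoeffding's maximal inequality gives $P_\varepsilon(W_k>sQ_n)\le2(k+1)^{-s^2/2}$. Summing over $k$ and integrating over $s\ge2$ gives the bound.

*Lower bound.* Choose an integer $\ell$ such that $|H_x(y)|\ge1/4$ for $|x-y|\le h/\ell$. Fix $k$. Among the $k$ most populated cells, at least $k/3$ are at mutual distance at least $2h$. Each contains a subinterval of length $h/\ell$ with at least $k'=\lceil n_{(k)}/\ell\rceil$ observations.

Evaluate $W^\varepsilon$ at one point of each subinterval, keep $k'$ observations from each, and average out all other signs. Jensen's inequality and the contraction principle give
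$$E_\varepsilon\|W^\varepsilon\|\ge\tfrac14E\max_{j\le\lceil k/3\rceil}|Y_j|,$$
where the $Y_j$ are independent sums of $k'$ signs. The binomial bound $P(Y_j\ge x)\ge c\exp(-Cx^2/k')$, $0\le x\le k'$, shows that this is at least $c\min\{k',\sqrt{k'\log(k+1)}\}$. Maximise over $k$.

*The criterion.* Since $n_{(k)}\le\min(n_{(1)},n/k)$,
$$n_{(1)}\log2\le Q_n^2\le n_{(1)}\log(1+n/n_{(1)}).$$
The ratio $n_{(1)}/n$ is within $2\|F_n-F\|$ of the largest cell probability, which lies in $[\omega_n/3,\omega_n]$. Thus $\sqrt nE\|W\|\to0$ if and only if (A3) holds. Finally, $\|W-b_h\|\le2\|F_n-F\|$. So (1) forces $\beta_n$ to be bounded and, by the DKW inequality, $\sqrt n\|W\|$ to be uniformly integrable. Hence (1) is equivalent to $\sqrt nE\|W\|\to0$. ∎

### A.2. The empirical process seen from its maximum

Assume (A1) and (A2). Let $Z(s)=\#\{i:nF(X_i)\le s\}-s$ on $[0,n]$, extended with period $n$. Almost surely $n(F_n-F)=Z(nF)$, and
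$$\tilde Z(x):=n\{\hat F(x)-F(x)\}=\int Z\{nF(x-hv)\}K(v)\,dv+nb_h(x).$$
Let $M=\sup Z$, attained at an almost surely unique $\tau\in(0,n)$, and put $e(s)=M-Z(\tau+s)$.

Rotating all points $nF(X_i)$ by a fixed amount modulo $n$ preserves their law, fixes $e$ and shifts $\tau$. Hence $\tau/n$ is uniform and independent of $e$. Given $\tau=nt$, and writing $\theta=n(1-t)$ throughout,
$$M=e(\theta)\in\theta+\mathbb Z,\qquad -\inf Z=\sup e-M,\qquad \sup\tilde Z=M-\Delta_t,\tag{5}$$
where $\Delta_t$ is defined as $\Gamma_t^+$ in (2), with $e$ in place of $\xi$.

Put $x_t=F^{-1}(t)$ and $m_t=\max\big(1,\lceil n\{F(x_t+h)-F(x_t-h)\}\rceil\big)$. Taking $x=x_t$ in (2) gives
$$-B\le\Delta_t\le B+e^*_{m_t},\qquad -B\le\Gamma^\pm_t\le B+\xi^*_{m_t}.\tag{6}$$
Moreover,
$$\int_0^1(B+\sqrt{m_t})\,dt\le\sqrt n\,r_n.\tag{7}$$
Replacing each $X_i$ by $-X_i$ exchanges $M$ with $-\inf Z$ and $\Gamma_t^+$ with $\Gamma_{1-t}^-$. It leaves $\beta_n,\omega_n,\rho_n$ unchanged. We call this reflection.

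Let $S$ be the random walk with steps $1-\mathrm{Poisson}(1)$, and let $T=\min\{l\ge1:S_l\le0\}$. Put
$$q_l(i,j)=P_i(T>l,\ S_l=j),\qquad V(i)=i-E_iS_T.$$
The function $V$ is positive, nondecreasing and harmonic for the killed walk, and $i\le V(i)\le i+C$. For the walk with the opposite steps, the corresponding function is the identity. The law of $\xi$ on $[-m,m]$, $m\in\mathbb N$, is defined by the density
$$V\{\xi(m)\}\,\xi(-m)\,V(0)^{-1}\,I\{\xi(k)\ge1\text{ for all integers }0<|k|\le m\}\tag{8}$$
with respect to the unconditioned process.

By exchangeability, $e(s)$, $0\le s<n$, is distributed as $s-N(s)$ conditioned on $N(n)=n-1$ and on positivity in $(0,n)$. In terms of $S_l=l-N(l)$, this conditioning is $T>n$, $S_n=1$. Note that $S_l-1<e(s)\le S_{l-1}+1$ for $l-1<s\le l$.

We use four known facts.

(F1) Both walks satisfy $P_i(T>l)\le C(i+1)l^{-1/2}$ (Kozlov 1976) and $P_0(S_l=z)\le Cl^{-1/2}$. Splitting the path into two or three parts and reversing the last gives, for $i,j\ge1$,
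$$q_l(i,j)\le C\min(i,j)/l,\qquad q_l(i,j)\le Cij\,l^{-3/2}.$$

(F2) If $i\ge0$, $j\ge1$, $\min(i,j)=o(\sqrt l)$ and $\max(i,j)=O(\sqrt l)$, then
$$q_l(i,j)\sim\sqrt{2/\pi}\,V(i)\,j\,l^{-3/2}\exp\{-\max(i,j)^2/(2l)\}.$$
This is the unit-variance case of Caravenna and Chaumont (2013, Proposition 4.1), which collects results of Vatutin, Wachtel and Doney.

(F3) If the rescaled endpoints converge in $[0,\infty)$, the diffusively rescaled bridge of $S$ conditioned to stay positive converges weakly to the three-dimensional Bessel bridge (Caravenna and Chaumont 2013, Theorem 2.4).

(F4) As $\mu\to\infty$, $\xi_\mu(\cdot)=\mu^{-1/2}\xi(\mu\,\cdot)$ converges weakly to $R$ in the locally uniform topology (Caravenna and Chaumont 2008, Theorem 1.1).

**Lemma A.1.** *For integers $m,l\ge1$ and $1\le i\le2z/3$,*
$$E(\xi_m^*)^2\le Cm,\qquad q_l(i,z)+q_l(z,i)\le Ci\sqrt l/z^3.\tag{9}$$
*Furthermore,*
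$$\lim_{\epsilon\to0}\limsup_{\mu\to\infty}P\Big\{\inf_{|s|\ge\mu}\xi(s)\le\epsilon\sqrt\mu\Big\}=0.\tag{10}$$

*Proof.* By (8), each half of $\xi$ contributes to $E(\xi_m^*)^2$ at most $CE\max_{l\le m\wedge T}(|S_l|+1)^3$, for the appropriate walk. By the Burkholder–Rosenthal inequality and (F1), this is at most $CE(m\wedge T)^{3/2}\le Cm$.

For the second bound, time reversal shows that it suffices to treat either walk going from $i$ to $z$. By optional stopping, it reaches $[5z/6,\infty)$ before $T$ with probability at most $Ci/z$. Given this, the overshoot exceeds $z/12$ with probability at most $C\exp(-cz)$. Otherwise a specified displacement of at least $z/12$ must be made in at most $l$ steps. One half of those steps makes half of the displacement, so Chebyshev's inequality and (F1) bound this probability by $C\sqrt l/z^2$.

Finally, harmonicity and monotonicity of $V$ show that the conditioned walk started at $i>d$ stays above $d$ forever with probability at least $V(i-d)/V(i)$. The same holds on the left with the identity in place of $V$. Together with (F4), this gives (10). ∎

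Let $\Phi\ge0$ be a functional of the path on $[-m,m]$. Let $\theta=k+\gamma\in(m+1,n-m-1)$, with $k$ an integer and $0\le\gamma<1$, and let $y\in\theta+\mathbb Z$. The Markov property at times $m$, $k$, $k+1$ and $n-m$, together with (8), gives
$$E[\Phi(e);\,e(\theta)=y]=E\big[\Phi(\xi)\,w\{\xi(m),\xi(-m)\}\big],\tag{11}$$
where
$$w(i,j)=\frac{V(0)}{V(i)\,j\,q_n(0,1)}\;Eq_{k-m}(i,y-\gamma+J)\;Eq_{n-m-k-1}(y+1-\gamma-J',j).$$
Here $J$ and $J'$ are Poisson with means $\gamma$ and $1-\gamma$, and terms with a nonpositive state are zero.

**Lemma A.2.** *Let $1\le m\le n/8$, $0<t<1$ and $4\le y\in\theta+\mathbb Z$. Then $E(e^*_{m+1})^2\le Cm$, and*
$$\sqrt n\,E[\Phi(e);\,e(\theta)=y,\ e^*_{m+1}\le y/2]\le C\sqrt{t(1-t)}\,(\sqrt n/y)^3\,E\Phi(\xi).$$

*Proof.* For $m'\le n/4$, the density of $e$ relative to $\xi$ on $[-m',m']$ is $V(0)q_{n-2m'}(i,j)/\{V(i)jq_n(0,1)\}$, with $i=\xi(m')$ and $j=\xi(-m')$. It is bounded by (F1) and (F2), so the first claim follows from (9).

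The event in the second claim is empty unless $\theta\in(m+1,n-m-1)$, and it forces $i,j\le y/2$ in (11). If $\theta\le n/2$, the two expectations in $w$ are at most $Ci\sqrt\theta/y^3$ and $Cj/n$, by (9) and (F1). If $\theta>n/2$, they are at most $Ci/n$ and $Cj\sqrt{n-\theta}/y^3$, where we also use $P(J'>y/4)\le C/y^3$. Since $q_n(0,1)\asymp n^{-3/2}$, the claim follows. ∎

### A.3. Proof of Theorem 2.2

Put $a=\lambda\sqrt n$. By enlarging $C$, we may assume that $n$ is large and $B\le a/2$. For $m_t\le n/8$, let $\mathcal E_t=\{e^*_{m_t+1}\le a/4\}$. Lemma A.2 gives $P(\mathcal E_t^c)\le Cm_t/n$ and, for $y>a/2$,
$$\sqrt n\,P\{e(\theta)=y,\ y\le a+B+e^*_{m_t},\ \mathcal E_t\}\le C\sqrt{t(1-t)}\,P(\xi^*_{m_t}\ge y-a-B).\tag{12}$$
Summing over $y>a$ and using (9),
$$P\{a<e(\theta)\le a+B+e^*_{m_t}\}\le C(B+\sqrt{m_t})/\sqrt n.$$
This is trivially true also when $m_t>n/8$. Integrating over $t$ and using (5)–(7) gives $P(M>a\ge\sup\tilde Z)\le Cr_n$. Reflection yields the upper bound.

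Next apply Lemma A.2 with $m=1$ and $\Phi=1$. The number of points of $\theta+\mathbb Z$ in an interval has average over $t$ equal to the length of the interval. With reflection, this gives
$$L_n(\lambda)-L_n(\lambda-\epsilon)\le C(\epsilon+n^{-1}),\qquad 0\le\epsilon\le\lambda/2.\tag{13}$$
Since $\|\tilde Z\|\le\|Z\|+B$, we have $\hat L_n(\lambda)\ge L_n(\lambda-\beta_n)$, and the lower bound follows. ∎

### A.4. Proof of Theorem 2.3

The key step separates the height of the maximum from the shape of the path around it.

**Lemma A.3.** *Assume (A1)–(A3). Let $t=t_n\to t_0\in(0,1)$, $y\in\theta+\mathbb Z$, $y/\sqrt n\to\lambda$ and $u/\sqrt n\to2\lambda$. Then, uniformly over Borel sets $D$,*
$$\sqrt n\,P\{e(\theta)=y,\ \sup e\le u,\ \Delta_t\in D\}=\tfrac12p_\lambda(t)P(\Gamma_t^+\in D)+o(1).$$

*Proof.* Put $m_0=\lceil n\omega_n+B^2\rceil+1$, which is $o(n)$ by (A3). Choose integers with
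$$\sqrt{m_0}\ll d\ll d'\ll\sqrt m\ll d''\ll\sqrt n.$$
Let $\mathcal G$ be the set of paths $\phi$ on $[-m,m]$ such that $\phi^*_{m_0}+2B<d$, $\phi^*_m\le d''$, and $\phi(s)>d'$ for $m/4\le|s|\le m$. By Lemma A.1, $P(\xi\in\mathcal G)\to1$.

Let $\bar\Delta(\phi)$ be the infimum defining $\Gamma_t^+$, computed from $\phi$ and restricted to $x$ with $n|F(x)-t|\le m/2$. Since $n\omega_n=o(m)$, it depends only on the path on $[-m,m]$. Any other $x$ involves only arguments in $[-nt,n-nt]\setminus[-m/4,m/4]$. If the path is at least $d$ there, such an $x$ gives a value at least $d-B$, while on $\mathcal G$ the point $x_t$ gives less than $d-B$. Consequently:

- $P\{\Gamma_t^+=\bar\Delta(\xi)\}\to1$, by (10);
- $\Delta_t=\bar\Delta(e)$ whenever $e\in\mathcal G$ and $S_l>d$ for all $m\le l\le n-m$.

Formula (11) remains true if we add the constraint $d<S_l\le u$ for $m\le l\le n-m$. One only replaces the kernels inside the two expectations by those of the walk confined to $(d,u]$. Call the resulting weight $w^{d,u}$.

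By the reflection principle, a Bessel bridge from $0$ to $\lambda$ of duration $s$ stays below $2\lambda$ with probability
$$g_\lambda(s)\big/\big[\lambda(2\pi s^3)^{-1/2}\exp\{-\lambda^2/(2s)\}\big].$$
Apply (F2) and (F3) to the walk shifted by $d$. For $l/n\to s>0$ and $d'\le i,j\le d''$, the confined $l$-step kernels from $i$ to $y+O(1)$ and from $y+O(1)$ to $j$ are asymptotic to $2V(i)g_\lambda(s)/n$ and $2jg_\lambda(s)/n$, respectively. The variables $J,J'$ are tight, and (F1) permits taking expectations over them. Since $V(0)/q_n(0,1)\sim\sqrt{\pi/2}\,n^{3/2}$, we obtain
$$\sqrt n\,w^{d,u}(i,j)\to2\sqrt{2\pi}\,g_\lambda(t_0)g_\lambda(1-t_0)=\tfrac12p_\lambda(t_0),$$
uniformly for $d'\le i,j\le d''$. The weights $w^{0,u}$ and $w^{d,u-1}$ have the same limit. Also $\sqrt n\,w$ is bounded over all $i,j$, by (F1).

The probability in the lemma is at least $E[w^{d,u-1};\,\xi\in\mathcal G,\ \bar\Delta(\xi)\in D]$. It is at most
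$$E[w^{d,u};\,\xi\in\mathcal G,\ \bar\Delta(\xi)\in D]+E[w^{0,u}-w^{d,u};\,\xi\in\mathcal G]+E[w;\,\xi\notin\mathcal G].$$
The last two terms are $o(n^{-1/2})$, and the lemma follows. ∎

*Proof of the theorem.* Put $a=\lambda_n\sqrt n$ and $\mathcal H=\{M>-\inf Z\}=\{\sup e<2M\}$. A tie $M=-\inf Z$ has probability zero. By reflection and the symmetry of $p_\lambda$, it suffices to prove
$$P(\|\tilde Z\|\le a,\mathcal H)-P(\|Z\|\le a,\mathcal H)=\frac1{2\sqrt n}\int_0^1p_\lambda(t)E\lfloor\Gamma_t^++\langle a+nt\rangle\rfloor\,dt+o(r_n).\tag{14}$$

For $y\in\theta+\mathbb Z$, let $\chi_y(z)=I\{y\le a+z\}-I\{y\le a\}$. Then
$$\sum_y\chi_y(z)=\lfloor z+\langle a+nt\rangle\rfloor.\tag{15}$$
By (5), the left side of (14) equals $\Pi-\Pi'$, where
$$\Pi=\int_0^1\sum_yE[\chi_y(\Delta_t);\,e(\theta)=y,\ \sup e<2y]\,dt,\qquad \Pi'=P(\sup\tilde Z\le a,\ \inf\tilde Z<-a,\ \mathcal H).$$
On the event defining $\Pi'$, we have $M>-\inf Z>a-B$. Hence
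$$\Pi'\le\int_0^1\sum_yP\{e(\theta)=y,\ a-B<y\le a+\Delta_t,\ 2a-2B<\sup e<2y\}\,dt.$$
By (6), only outcomes with $a-B<y\le a+B+e^*_{m_t}$ contribute to either sum.

Fix $\eta\in(0,1/2)$ and $\Lambda\ge1$. Call $(t,y)$ central if $\eta\le t\le1-\eta$ and $a-B<y\le a+B+\Lambda\sqrt{m_t}$. The events $\mathcal E_t^c$ contribute in total at most
$$C\int_0^1(m_t/n)\,dt\le C(\sqrt{\omega_n}\rho_n+n^{-1})=o(r_n).$$
By (12), (9) and (7), the noncentral pairs otherwise contribute at most $C(\sqrt\eta+\Lambda^{-1})r_n$. The same bound holds for the noncentral terms on the right side of (14), expanded by (15), because $p_\lambda(t)\le C\sqrt{t(1-t)}$.

For central pairs, $y/\sqrt n\to\lambda$ uniformly. Lemma A.3 holds along arbitrary sequences, and therefore uniformly over these pairs. It shows that each summand of $\Pi$ is
$$n^{-1/2}\{\tfrac12p_\lambda(t)E\chi_y(\Gamma_t^+)+o(1)\}.$$
Applied with $u=2y$ and $u=2a-2B$, it also shows that each summand in the bound for $\Pi'$ is $o(n^{-1/2})$. For each $t$ there are at most $2B+\Lambda\sqrt{m_t}+1$ central values of $y$, so by (7) these errors total $o(r_n)$. Letting $n\to\infty$, and then $\eta\to0$ and $\Lambda\to\infty$, proves (14). ∎

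### A.5. Proofs of the corollaries

*Proof of Corollary 2.4.* Put $\mu=nh$. Under each of (B1)–(B3), $F$ is Lipschitz and
$$n\sup_{x,\,|s|\le2h}|F(x+s)+F(x-s)-2F(x)|=O(\sqrt\mu).\tag{16}$$
Thus $B=O(\sqrt\mu)$, (A3) holds, and $r_n=O(\sqrt h+n^{-1/2})$. By passing to subsequences, assume that $\mu\to c\in[0,\infty]$ and, under (B3), that $nh^3$ converges.

Suppose $c=0$. Take $x=x_t\pm h$ in (2) and use $\xi(s)\le s$ for $s\ge0$. This gives $|\Gamma_t^\pm|\le C\mu$, and similarly $\psi(z)\le z$. The integrands in (3) are then bounded and vanish outside a set of $t$ of measure $O(\mu)$. So the correction terms in (3) and (4) are both $o(n^{-1/2})$.

Now let $c>0$. For almost every $t$, $F$ is differentiable at $x_t$ with derivative $f_t>0$, and under (B3) it is twice differentiable there. Locally uniformly in $u$,
$$\varphi_n(u):=\{F(x_t+hu)-t\}/h\to f_tu,\qquad nb_h(x_t+hu)/\sqrt\mu\to B_t.$$
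Here $B_t=0$ under (B1) or (B2), and $B_t=\frac12f'(x_t)\int v^2K(v)dv\,\lim\sqrt{nh^3}$ under (B3).

Put $\zeta=\xi_c$ if $c<\infty$. If $c=\infty$, put $\zeta=R$ and use an almost sure representation of (F4). At $x=x_t+hu$, the bracket in (2) divided by $\sqrt\mu$ is
$$\int\xi_\mu\{\pm\varphi_n(v)\}K(u-v)\,dv\mp nb_h(x_t+hu)/\sqrt\mu.$$
By bounded convergence, this converges locally uniformly in $u$ to $\int\zeta(\pm f_tv)K(u-v)\,dv\mp B_t$.

For $|u|>\Lambda\ge3$ and large $n$, monotonicity of $\varphi_n$ bounds it below by $\inf_{|s|\ge f_t\Lambda/2}\xi_\mu(s)-O(1)$. By (10), these $u$ do not affect the infimum, except with a probability that vanishes as $\Lambda\to\infty$. Using the symmetry of $K$, we conclude that
$$\Gamma_t^\pm/\sqrt\mu\Rightarrow Y_t\mp B_t,\qquad Y_t=\inf_u\int\zeta\{f_t(u-v)\}K(v)\,dv.$$
By (6) and (9), the second moments are bounded uniformly in $n$ and $t$, so the means converge boundedly.

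The same argument with linear $\varphi_n$ and no bias gives $\psi(\mu f_t)/\sqrt\mu\to EY_t$. It also gives $\psi(z)\sim\kappa\sqrt z$, by Brownian scaling. Both $\psi(z)$, $z>0$, and $\kappa$ are positive, being expected minima of continuous positive functions that tend to infinity.

If $c=\infty$, the rounding in (3) costs $O(n^{-1/2})=o(\sqrt h)$. The terms $\mp B_t$ cancel, and (4) follows.

If $c<\infty$, then $B_t=0$. Let $G_t(z)=E\lfloor\sqrt c\,Y_t+z\rfloor$. This function is nondecreasing, and $\int_0^1G_t(z)\,dz=\sqrt c\,EY_t$. Uniformly for $z\in[j/k,(j+1)/k)$, the quantity $E\lfloor\Gamma_t^\pm+z\rfloor$ lies asymptotically between $G_t\{(j-1)/k\}$ and $G_t\{(j+2)/k\}$. For integrable $g$, the Riemann–Lebesgue lemma gives
$$\int_0^1g(t)\,I\{j/k\le\langle a\pm nt\rangle<(j+1)/k\}\,dt\to k^{-1}\int_0^1g(t)\,dt.$$
Summing over $j$ and letting $k\to\infty$, each integral in (3) tends to $\sqrt c\int_0^1p_\lambda(t)EY_t\,dt$. This is also the limit of the integral in (4). ∎

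*Proof of Corollary 2.5.* Let $k$ be the largest integer such that all gaps between the $2^k$ intervals of generation $k$ exceed $2h$. Then $2^{-k}\asymp h^\delta$. Since $b_h(x)=\int H_x\,dF$, the function $b_h$ is a sum of $2^k$ translates of one function, with disjoint supports. Each is odd about the centre of its interval.

At the left end $x$ of such an interval,
$$b_h(x)=\int_0^1\{F(x+hv)-F(x)\}K(v)\,dv\ge ch^\delta.$$
The Hölder condition gives the reverse bound for $\|b_h\|$. Hence $B\asymp nh^\delta\to\infty$, and $r_n\sim\beta_n$.

Near the interval containing $x_t$, the bias attains both values $\pm\|b_h\|$, at points $x$ satisfying $|F(x-hv)-t|\le2^{-k}$ for all $|v|\le1$. Therefore
$$-B\le\Gamma_t^\pm\le-B+\xi^*_{\lceil n2^{-k}\rceil}.$$
By (9), $E\Gamma_t^\pm=-B+O(\sqrt B)$ uniformly in $t$. Now apply (3) and $\int_0^1p_\lambda=L'(\lambda)$. ∎

### A.6. Proof of Proposition 3.1

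(i) Let $K_h=h^{-1}K(\cdot/h)$. If $|\hat h/h-1|\le\epsilon_n$, then $K_{\hat h}-K_h$ is even, is supported in $[-2h,2h]$, integrates to zero and has $L^1$ norm $O(\epsilon_n)$.

Apply Bernstein's inequality with a union bound over integer endpoints. Outside an event of probability $1/n$, the increments of $Z$ over intervals of length $O(nh)$ are $O(\sqrt{nh\log n}+\log n)$. Together with (16), this shows that replacing $h$ by $\hat h$ changes $\sqrt n\hat F$ uniformly by at most a deterministic $\delta_n=o(\sqrt h+n^{-1/2})$, outside an event of probability $o(n^{-1/2})$. Apply (4) at $\lambda_n\pm\delta_n$ and use (13).

(ii) We have $E\|\hat f-E\hat f\|_2^2=O(n^{-4/5})$, $\|E\hat f-f\|_2\to0$ and
$$\|\hat f-f\|_{3/2}\le2^{1/3}\|\hat f-f\|_2^{2/3}.$$
Since $p_\lambda$ is bounded and uniformly continuous, the Chebyshev and DKW inequalities give $P(|\hat A-A_\lambda|>\epsilon)=O(n^{-4/5})$ for each $\epsilon>0$.

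Up to this probability, the coverage lies between the values of $\hat L_n$ at $\lambda-(A_\lambda\pm\epsilon)\sqrt h/L'(\lambda)$. By Corollary 2.4 and $L_n=L+O(n^{-1/2})$, these values are $1-\alpha\mp\epsilon\sqrt h+o(\sqrt h)$. Letting $\epsilon\to0$ finishes the proof. ∎
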